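# Composed Wrappers Do Not Pool Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\alpha$-tree corrects a black-box posterior by multiplying its logit, and such wrappers can be composed. We ask whether wrappers that each read weak evidence about a hidden bit can jointly make decisions that require strong evidence. For conditionally independent symmetric features, we prove a sharp inequality that limits this. A likelihood-ratio bound satisfied by the features of each wrapper is inherited, with the same ratio, by the set of decisions that the composition reverses. Only the additive slacks are summed. The wrappers may be arbitrarily numerous and may share features in any pattern. Without symmetry, the ratio is at most squared. It follows that audits for proxy discrimination compose and that accuracy gains are subadditive. The proof is algebraic. It also gives a sharp form of the coin theorem for polynomials, and extends Smolensky's bound for majority to parities of functions of nearly linearly many variables.

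## 1 Introduction

A deployed classifier may be corrected many times, by parties who hold different attributes and pursue different goals. Each correction can be inspected separately, but the decision is made by all of them together. This matters for fairness because weak signals add up. Many additive corrections, each using one nearly harmless proxy, can reconstruct a sensitive attribute almost perfectly.

Soen et al. (2022) introduced multiplicative corrections, called $\alpha$-trees. They showed that composing two of them multiplies their outputs. They also suggested growing them on proxies when the sensitive attribute cannot be used. Together, these ideas raise a question: *can wrappers that each read only weak evidence about a hidden bit jointly act on strong evidence?* If the bit is the sensitive attribute, we are asking whether individually audited wrappers can discriminate in concert. If it records whether the black-box is wrong, we are asking whether individually useless wrappers can be useful in concert.

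**Our contribution** answers this question for conditionally independent features. Let $P_+,P_-$ be the laws of the features given the hidden bit. Suppose that every event $B$ determined by the features of wrapper $t$ satisfies $P_+(B)\le\Lambda P_-(B)+\delta_t$. For symmetric features, we prove that the set $R$ of decisions reversed by the composition satisfies

$$P_+(R)\le \Lambda P_-(R)+\sum_t\delta_t .$$

The ratio $\Lambda$ does not grow with the number of wrappers, even when their features together nearly determine the hidden bit. The bound has **(sharpness)** in both of its terms. It has **(robustness)**, with versions for asymmetric features and for wrappers that read the current decision. It also gives **(auditability)** for ratio forms of statistical parity and equality of opportunity. Longer proofs are in the Supplementary Material.

## 2 Related Work

Three lines of work are relevant.

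(I) *Fairness and composition.* Dwork and Ilvento (2019) show that fair components need not form a fair system. Feldman et al. (2015) certify the absence of disparate impact when the sensitive attribute cannot be predicted from the full feature vector. We require this only of each wrapper's features. Our condition has the form used in differential privacy, whose composition theorems give a ratio that grows with the number of components (Kairouz et al., 2015).

(II) *Aggregation along a chain.* Agents who pass on real-valued predictions can aggregate their features (Kearns et al., 2025). Agents who pass on one bit and hold i.i.d. private signals of bounded likelihood ratio cannot drive their error to zero (Papastavrou and Athans, 1992). Our wrappers may reread each other's features, so the recursions used for private signals do not apply.

(III) *Polynomials.* Our proof builds on the dimension argument of Smolensky (1987, 1993), in the form that multiplies by a polynomial vanishing on an error set (Aspnes et al., 1994; Kopparty and Srinivasan, 2018). The closest result is the coin theorem of Srinivasan (2023): in fixed positive characteristic, detecting a bias $\gamma$ with error $\varepsilon$ needs degree $\Omega(\gamma^{-1}\log(1/\varepsilon))$. It extends bounds of Limaye et al. (2019) and Chattopadhyay et al. (2019). Recent correlation bounds are due to Chattopadhyay et al. (2026), Byramji et al. (2026) and Li (2026). The last also works with ranks of multiplication maps relative to a filtration. All these results control the test polynomial through its degree. We control it through the statistical evidence in each summand's variables, which can be small when the degree is large. To our knowledge, the resulting inequality is new.

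## 3 Setting and Motivating Example

Let $X=(X_1,\dots,X_n)$ be features taking values in standard Borel spaces, and write $X_J=(X_i)_{i\in J}$. Let $V\in\{-1,1\}$ be a hidden bit, and let $P_\pm$ be the law of $X$ given $V=\pm1$.

An **$\alpha$-tree** $\Upsilon$ is a finite decision tree in which each internal node tests one feature and each leaf holds a real number. It wraps a posterior $\eta$ into $\eta^{\Upsilon}/(\eta^{\Upsilon}+(1-\eta)^{\Upsilon})$. A **chain** $\Upsilon_1,\dots,\Upsilon_T$ therefore turns a black-box $\eta_{\rm u}$ into $\eta_{\rm f}$, where

$$\operatorname{logit}\eta_{\rm f}=\Upsilon_1\cdots\Upsilon_T\cdot\operatorname{logit}\eta_{\rm u}.$$

The decisions $h_{\rm u},h_{\rm f}\in\{-1,1\}$ are the signs of these logits. We assume that $\eta_{\rm u}\notin\{0,1/2,1\}$ and that all leaves are nonzero, so the wrappers are invertible. The two decisions differ exactly on the **reversal set**

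$$R=\{x:\Upsilon_1(x)\cdots\Upsilon_T(x)<0\}.$$

Clipping the logit between wrappers, as Soen et al. do before wrapping, leaves $R$ unchanged.

**Definition 1.** The **scope** of a tree is the set of features it tests. A nonempty family $\mathcal J$ of subsets of $[n]$ **covers** a chain if, for every root-to-leaf path of every tree, some member of $\mathcal J$ contains all features tested on that path.

The scopes form a cover. So do the feature sets of the individual paths.

Call a feature a *$p$-copy* if it equals $V$ with probability $p>1/2$ and $-V$ otherwise. Its likelihood ratio is $\lambda^{\pm1}$, where $\lambda=p/(1-p)$. Consider 1001 conditionally independent $0.55$-copies. Their majority recovers $V$ with probability above $0.99$. An event determined by two of them is at most $(11/9)^2<1.5$ times likelier under one value of $V$ than under the other.

Now let each wrapper read two features. A chain can compute things that none of its members can. For instance, with features coded as bits, three wrappers compute a vote of three, because $\operatorname{maj}(x_1,x_2,x_3)=x_1x_2+x_1x_3+x_2x_3 \bmod 2$. Our result shows that nevertheless $P_+(R)\le(11/9)^2P_-(R)$ for every such chain. If $V=1$ marks the mistakes of a black-box with accuracy $0.6$, then every chain breaks at least as many decisions as it repairs.

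## 4 Auditing Chains of Alpha-Trees

We use two assumptions on the features.

**Assumption 1 (independence).** The features are independent given $V$, that is, $P_\pm=\bigotimes_iP_{\pm,i}$.

A feature may be a vector, so arbitrary dependence within blocks is allowed. Put $m_i=(P_{+,i}+P_{-,i})/2$ and write $\mathrm dP_{\pm,i}=(1\pm\theta_i)\,\mathrm dm_i$, where $\theta_i$ takes values in $[-1,1]$.

**Assumption 2 (symmetry).** For each $i$, the variables $\theta_i$ and $-\theta_i$ have the same law under $m_i$.

This holds whenever an involution of the feature's values exchanges its two laws. Examples are $p$-copies, Gaussians with a common covariance, and shifts of any symmetric noise. Different features may have different laws.

**Definition 2.** For $\Lambda>0$, the **leak** of $J\subseteq[n]$ is the hockey-stick divergence

$$\delta_\Lambda(J)=\sup_{B\in\sigma(X_J)}\big(P_+(B)-\Lambda P_-(B)\big)=\int\big(\mathrm dP_+^J-\Lambda\,\mathrm dP_-^J\big)_+ ,$$

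where $P_\pm^J$ is the law of $X_J$. We write $\bar\delta_\Lambda(J)$ for the same quantity with $P_+$ and $P_-$ exchanged.

**Definition 3.** A **$\mathcal J$-event** is a set $\{x:\sum_{J\in\mathcal J}f_J(x_J)\ne0\}$, where the $f_J$ are measurable functions with finitely many values in a common field.

**Lemma 1.** *If $\mathcal J$ covers a chain, then $R$ is a $\mathcal J$-event. If $h_{\rm u}$ is a function of $X_{J_0}$ for some $J_0\in\mathcal J$, then $\{h_{\rm f}=1\}$ is one too.*

*Proof.* Over $\mathbb F_2$, the indicator of $R$ is the sum of the indicators of all negative leaves. Assign each leaf to a member of $\mathcal J$ containing its features. For the second claim, add the indicator of $\{h_{\rm u}=1\}$. ∎

**Theorem 1 (no pooling).** *Under Assumptions 1 and 2, for every $\Lambda>0$ and every $\mathcal J$-event $A$,*

$$P_+(A)-\Lambda P_-(A)\le\sum_{J\in\mathcal J}\delta_\Lambda(J).\tag{1}$$

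*In particular, this holds for the reversal set of every chain covered by $\mathcal J$.*

The theorem gives the following procedure.

> **(Audit)** Fix $\Lambda$, bound the leak of each wrapper's scope, and add the bounds.

The auditor needs neither the leaf values nor the pattern of overlaps between scopes.

The proof reduces to binary features and gives each variable a degree equal to its log-likelihood ratio. Multiplying by a function of $X_J$ can raise degrees by much more than $\ln\Lambda$. However, it raises them by at most $\ln\Lambda$ on a subspace whose codimension we can bound. The Laplace transform of that bound is, after normalization, exactly $\delta_\Lambda(J)$. Codimensions add under intersection, and this produces the sum in (1).

## 5 Formal Properties

**Can either term of the bound be improved? No.** A tree that reverses when $d$ independent $p$-copies all equal $1$ has $P_+(R)=\lambda^dP_-(R)$, and its leak at $\Lambda=\lambda^d$ is zero. For the sum, let each of $T$ features reveal $V$ with probability $\beta$ and be blank otherwise. Each has leak $\beta$ for $\Lambda\ge1$. Let stump $t$ reverse when $X_t=1$. Then $P_-(R)=0$ and $P_+(R)\ge T\beta(1-T\beta)$, so the ratio of the two sides of (1) tends to one as $\beta\to0$.

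**Is there a guarantee without symmetry? Yes, still with no growth in $T$.**

**Theorem 2.** *Suppose only Assumption 1, and let $A$ be a $\mathcal J$-event.*

*(i) For every $\Lambda>0$,*
$$P_+(A)\le\Lambda^2P_-(A)+\sum_{J\in\mathcal J}\big(\delta_\Lambda(J)+\bar\delta_\Lambda(J)\big).$$

*(ii) If $e^{-w_i}\le \mathrm dP_{+,i}/\mathrm dP_{-,i}\le e^{w_i}$ for all $i$, then*
$$P_+(A)\le\exp\Big(\max_{J\in\mathcal J}\sum_{i\in J}w_i\Big)P_-(A).$$

*(iii) The exponent $2$ in (i) cannot be replaced by any constant below $1+\ln2$, even for reversal sets with $\Lambda>1$ and all leaks zero.*

Apply (ii) to the cover by paths, with all $w_i=w$. Any number of depth-$d$ wrappers then has the same worst-case ratio $e^{wd}$ as a single one.

**Can individually useless wrappers improve accuracy together? No.** Let $Y\in\{-1,1\}$ be the label. Let $C$ be side information that determines $h_{\rm u}$, such as the black-box score together with the subgroup. All trees may split on $C$, and a cover need only account for their other tests. Let $g(J)$ be the accuracy of the Bayes classifier based on $(C,X_J)$, minus the accuracy of $h_{\rm u}$.

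**Corollary 1.** *Suppose Assumptions 1 and 2 hold for $V=Y$, conditionally on $C$. Every chain covered by $\mathcal J$ satisfies*

$$\Pr[h_{\rm f}=Y]-\Pr[h_{\rm u}=Y]\le\sum_{J\in\mathcal J}g(J).$$

The majority vote in Section 3 shows that this fails for general ways of combining features.

**Does the bound tell us how many wrappers are needed? Yes.** Let $V=1$ mark the mistakes of a black-box with error $\pi\in(0,1/2)$, and put $\Lambda=(1-\pi)/\pi$. Suppose there is an unlimited supply of symmetric features, i.i.d. given $V$. Let $L_k$ be the likelihood ratio of $k$ features, and let $q(z)=P_+(L_k>z)$. Let $T^\star$ be the least length of a chain with scopes of size at most $k$ that lowers the error to at most $7\pi/8$.

**Corollary 2.** *With the convention $1/0=\infty$,*

$$\frac1{8\,q(\Lambda)}\le T^\star\le\left\lceil\frac1{4\,q(4\Lambda)}\right\rceil .$$

The upper bound uses disjoint scopes and waits for one wrapper to see decisive evidence. Up to these constants, no use of overlapping scopes does better.

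For Gaussian features, $\ln L_k\sim N(s^2/2,s^2)$ under $P_+$. Take $s^2=c\ln\Lambda$ with $c\in(0,2)$ fixed, and let $\pi\to0$. Both $-\ln q(\Lambda)$ and $-\ln q(4\Lambda)$ are asymptotic to $(\ln\Lambda-s^2/2)^2/(2s^2)$, so

$$T^\star=(1/\pi)^{(2-c)^2/(8c)+o(1)}.$$

By comparison, adding the log-likelihood ratios of just $\lfloor2/c\rfloor+1$ disjoint scopes removes almost all the error.

**Can wrappers identify the hidden bit by reading the current decision? Not from weak evidence.** Consider arbitrary updates $h_t=\phi_t(h_{t-1},X_{J_t})\in\{-1,1\}$, where the first decision $h_1$ depends only on $X_{J_1}$. Such updates can compute conjunctions, so (1) fails for them. They still cannot be accurate under both values of $V$.

**Theorem 3.** *Under Assumptions 1 and 2, for every $\Lambda>0$,*

$$P_-(h_T=1)+P_+(h_T=-1)\ge\frac1\Lambda\Big(1-2\sum_{s\le t}\delta_\Lambda(J_s\cup J_t)\Big).$$

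For example, with $p$-copies and scopes of size $k$, the two errors sum to at least $\lambda^{-2k}$ for every $T$. This extends the classical obstruction for one-bit chains to overlapping observations.

**Does this say anything new about polynomials? Yes.** Let $\mu_p$ be the law of $n$ independent Bernoulli($p$) bits.

**Corollary 3.** *(i) Let $F$ be a polynomial of degree at most $d$ over any field. For $p,p'\in(0,1)$, put $w=\max\{|\ln\frac p{p'}|,|\ln\frac{1-p}{1-p'}|\}$. Then*

$$\mu_p(F\ne0)\le e^{wd}\mu_{p'}(F\ne0).$$

*Equality holds for $F=x_1\cdots x_d$ when $p'=1-p\le1/2$.*

*(ii) For odd $n$, the parity of $T$ arbitrary Boolean functions of $k$ variables each has correlation at most*

$$\frac{2\big(\lceil\sqrt{2k\ln(Tn)}\,\rceil+1\big)}{\sqrt n}$$

*with majority under the uniform distribution.*

By (i), separating two coins with error $\varepsilon$ needs $d\ge w^{-1}\ln((1-\varepsilon)/\varepsilon)$. This recovers Srinivasan's order of growth from an inequality that is sharp and that also applies to rare events. Part (ii) is nontrivial for $k$ up to order $n/\ln(Tn)$. Smolensky's degree bound gives $O(k/\sqrt n)$, which is trivial beyond $k$ of order $\sqrt n$.

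## 6 Fairness and Societal Considerations

In this section, $V$ is a binary sensitive attribute $S$.

**Guarantees on statistical parity and equality of opportunity.** Suppose the black-box decision depends on $X_{J_0}$ and the wrappers have scopes $J_1,\dots,J_T$. Under Assumptions 1 and 2, Lemma 1 and Theorem 1 give

$$\Pr[h_{\rm f}=1\mid S=1]\le\Lambda\Pr[h_{\rm f}=1\mid S=-1]+\sum_{t=0}^T\delta_\Lambda(J_t),$$

and likewise with the groups exchanged. If all leaks vanish at $\Lambda=5/4$, the final decision obeys the four-fifths rule however often it is wrapped. If the assumptions hold conditionally on $Y=1$, the same argument bounds true positive rates, with leaks computed under that conditioning.

**Usage of proxies.** The bound on $R$ needs no assumption on the black-box. A chain that reverses a fraction $a$ of one group must reverse at least a fraction $(a-\sum_{t\ge1}\delta_\Lambda(J_t))/\Lambda$ of the other. This prevents covert targeting through many weak proxies. It equally limits attempts to direct corrections to a disadvantaged group through those proxies.

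**Auditing leaves is not enough.** Take conditionally independent $p$-copies $U_j$ and $Z_{t,j}$, for $j\le d$ and $t\le T$, with $p<1$. Tree $t$ tests $Z_{t,1},U_1,Z_{t,2},U_2,\dots$ in order. It outputs $1$ as soon as it sees a $Z$ equal to $1$ or a $U$ equal to $-1$, and outputs $-1$ if that never happens. Every leaf has likelihood ratio in $[\lambda^{-2},\lambda]$, and each tree reverses both groups at exactly the same rate. Yet $R$ is the event that all $U_j=1$ and an odd number of blocks $Z_{t,\cdot}$ are entirely $-1$. Hence $P_+(R)/P_-(R)\to\lambda^d$ as $T\to\infty$. The audit must examine the features that a wrapper reads.

**Scores are not protected.** Take $\eta_{\rm u}\equiv0.6$ and stumps $\Upsilon_t=e^{cX_t}$ on conditionally independent $p$-copies, for any $c>0$. No decision is reversed. But by the law of large numbers, $\eta_{\rm f}\to1$ in one group and $\eta_{\rm f}\to1/2$ in the other. Thresholding at $3/4$ then separates the groups. Our guarantees concern decisions at $1/2$, the point that every $\alpha$-correction fixes.

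## 7 Limitations and Conclusion

Some independence is necessary. If $X_1$ is a fair sign independent of $V$ and $X_2=-VX_1$, then neither feature leaks at $\Lambda=1$, but the stumps $X_1,X_2$ reverse exactly when $V=1$. An audit must therefore justify Assumption 1, if necessary by merging dependent features into blocks. We have not studied how to do this from data.

Two mathematical questions remain. The best exponent for asymmetric features lies between $1+\ln2$ and $2$. Also, for deep trees that test different features on different branches, the covers by scopes and by paths can both be wasteful, and we do not know the sharp bound in that case.

Within these limits, composing $\alpha$-trees preserves likelihood-ratio guarantees on decisions. The same inequality limits the accuracy that the composition can gain.

## References

- J. Aspnes, R. Beigel, M. Furst, S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 1994.
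- F. Byramji, Y. Dahiya, S. Lovett. Tight correlation bound for Majority. arXiv:2612.09371, 2026.
- E. Chattopadhyay, P. Hatami, S. Lovett, A. Tal. Pseudorandom generators from the second Fourier level and applications to AC⁰ with parity gates. *ITCS*, 2019.
- E. Chattopadhyay, P. Hatami, C. H. Lee, S. Lovett, A. Tal, E. Viola. Exponential correlation bounds for polynomials. arXiv:2609.28839, 2026.
- C. Dwork, C. Ilvento. Fairness under composition. *ITCS*, 2019.
- M. Feldman, S. Friedler, J. Moeller, C. Scheidegger, S. Venkatasubramanian. Certifying and removing disparate impact. *KDD*, 2015.
- P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.
- M. Kearns, A. Roth, E. Ryu. Networked information aggregation via machine learning. arXiv:2507.09683, 2025.
- S. Kopparty, S. Srinivasan. Certifying polynomials for AC⁰[⊕] circuits, with applications to lower bounds and circuit compression. *Theory of Computing*, 2018.
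- X. Li. More on correlation bounds for polynomials. arXiv:2612.35847, 2026.
- N. Limaye, K. Sreenivasaiah, S. Srinivasan, U. Tripathi, S. Venkitesh. A fixed-depth size-hierarchy theorem for AC⁰[⊕] via the coin problem. *STOC*, 2019.
- J. Papastavrou, M. Athans. Distributed detection by a large team of sensors in tandem. *IEEE Trans. Aerospace and Electronic Systems*, 1992.
- T. Richardson, R. Urbanke. *Modern Coding Theory*. Cambridge University Press, 2008.
- R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. *STOC*, 1987.
- R. Smolensky. On representations by low-degree polynomials. *FOCS*, 1993.
- A. Soen, I. Alabdulmohsin, S. Koyejo, Y. Mansour, N. Moorosi, R. Nock, K. Sun, L. Xie. Fair wrapping for black-box predictions. *NeurIPS*, 2022.
- S. Srinivasan. A robust version of Hegedűs's lemma, with applications. *TheoretiCS*, 2023.

# Supplementary Material

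## I Proof of Theorem 1

### I.1 Binary features

Identify a point of $\{0,1\}^n$ with its set $a$ of ones. Fix finite weights $w_i\ge0$. Put $w(a)=\sum_{i\in a}w_i$ and $Z=\prod_i(1+e^{-w_i})$. We first treat the measures

$$P_-(a)=e^{-w(a)}/Z,\qquad P_+(a)=e^{-w([n]\setminus a)}/Z.$$

Under $P_\pm$ the bits are independent, and bit $i$ equals $1$ with probability $(1\pm\rho_i)/2$, where $\rho_i=\tanh(w_i/2)$.

Fix a field $\mathbb F$ and let $r=\ln\Lambda$. The monomials $x^I(a)=\mathbf 1[I\subseteq a]$ form a basis of the space $\mathcal P$ of $\mathbb F$-valued functions on the cube. For $\tau\in\mathbb R$, define

$$\mathcal P_\tau=\operatorname{span}\{x^I:w(I)\le\tau\},\qquad \mathrm{Lo}_\tau=\{a:w(a)\le\tau\},\qquad \mathrm{Hi}_\tau=\{a:w([n]\setminus a)\le\tau\}.$$

With $\triangle$ denoting symmetric difference, define also

$$c_J(\tau)=\#\{I\subseteq[n]:\ w(I)+r\le\tau<w(I\triangle J)\}.$$

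The first lemma is the weighted form of a standard interpolation fact.

**Lemma A.** *Restriction is a bijection from $\mathcal P_\tau$ onto the functions on $\mathrm{Lo}_\tau$, and also onto the functions on $\mathrm{Hi}_\tau$.*

*Proof.* The matrix $(\mathbf 1[I\subseteq a])_{I,a\in\mathrm{Lo}_\tau}$ is unitriangular when sets are ordered by size. This gives the first claim. Complementing all bits exchanges $\mathrm{Lo}_\tau$ and $\mathrm{Hi}_\tau$. It preserves $\mathcal P_\tau$, because $\prod_{i\in I}(1-x_i)$ involves only monomials indexed by subsets of $I$, and the weights are nonnegative. ∎

**Lemma B.** *If $f$ depends only on $x_J$, the linear map $\mathcal P_{\tau-r}\to\mathcal P/\mathcal P_\tau$ given by $Q\mapsto fQ$ has rank at most $c_J(\tau)$.*

*Proof.* Decompose $\mathcal P$ as the direct sum, over $K\subseteq[n]\setminus J$, of the spaces $\operatorname{span}\{x^{K\cup I}:I\subseteq J\}$. Multiplication by $f$ preserves each summand. Both $\mathcal P_{\tau-r}$ and $\mathcal P_\tau$ are spanned by monomials, so the map splits into one block for each $K$.

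The domain of block $K$ has dimension

$$\#\{I\subseteq J:\ w(K)+w(I)+r\le\tau\}.$$

Its codomain has dimension $\#\{I\subseteq J:w(K)+w(I)>\tau\}$. Replacing $I$ by $J\setminus I$, this equals

$$\#\{I\subseteq J:\ \tau<w(K)+w(J\setminus I)\}.$$

Each displayed condition is an upper bound on $w(I)$, so the two families of sets are nested. The smaller dimension is therefore the number of $I$ satisfying both conditions, and it bounds the rank of the block. Since $(K\cup I)\triangle J=K\cup(J\setminus I)$, summing over $K$ gives $c_J(\tau)$. ∎

**Lemma C.** *For every $\mathcal J$-event $A$ and every $\tau$,*

$$|A\cap\mathrm{Hi}_{\tau-r}|\le|A\cap\mathrm{Lo}_\tau|+\sum_{J\in\mathcal J}c_J(\tau).$$

*Proof.* Write $A=\{F\ne0\}$ with $F=\sum_Jf_J$. Let $\mathcal Q$ consist of the $Q\in\mathcal P_{\tau-r}$ that vanish on $\mathrm{Hi}_{\tau-r}\setminus A$. By Lemma A, $\dim\mathcal Q=|A\cap\mathrm{Hi}_{\tau-r}|$. Consider the linear map on $\mathcal Q$ given by

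$$Q\longmapsto\Big(Q|_{A\cap\mathrm{Lo}_\tau},\ (f_JQ\bmod\mathcal P_\tau)_{J\in\mathcal J}\Big).$$

By Lemma B, its rank is at most the right-hand side of the claim. It suffices to show that the map is injective.

Let $Q$ be in its kernel. Then $FQ=\sum_Jf_JQ$ belongs to $\mathcal P_\tau$. It vanishes on $\mathrm{Lo}_\tau$, because $Q=0$ on $A\cap\mathrm{Lo}_\tau$ and $F=0$ outside $A$. By Lemma A, $FQ=0$ everywhere, so $Q$ vanishes on all of $A$. Hence $Q$ vanishes on all of $\mathrm{Hi}_{\tau-r}$, and Lemma A gives $Q=0$. ∎

**Lemma D.** *For all $B\subseteq\{0,1\}^n$ and $J\subseteq[n]$,*

$$\int_{\mathbb R}|B\cap\mathrm{Lo}_\tau|e^{-\tau}\mathrm d\tau=ZP_-(B),\qquad \int_{\mathbb R}|B\cap\mathrm{Hi}_\tau|e^{-\tau}\mathrm d\tau=ZP_+(B),$$

$$\int_{\mathbb R}c_J(\tau)e^{-\tau}\mathrm d\tau=\frac Z\Lambda\,\delta_\Lambda(J).$$

*Proof.* The first two identities follow from $\int_u^\infty e^{-\tau}\mathrm d\tau=e^{-u}$. The third integral equals

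$$\sum_{I\subseteq[n]}\big(e^{-r-w(I)}-e^{-w(I\triangle J)}\big)_+ .$$

Write $I=K\cup(J\setminus b)$ with $K\subseteq[n]\setminus J$ and $b\subseteq J$, and let $Z_J=\prod_{i\in J}(1+e^{-w_i})$. Summing $e^{-w(K)}$ over $K$ gives $Z/Z_J$. The integral is thus

$$\frac Z{Z_J}\sum_{b\subseteq J}\big(\Lambda^{-1}e^{-w(J\setminus b)}-e^{-w(b)}\big)_+=\frac Z\Lambda\sum_{b\subseteq J}\big(P_+^J(b)-\Lambda P_-^J(b)\big)_+ .\qquad∎$$

Integrate Lemma C against $e^{-\tau}\mathrm d\tau$. The shift by $r$ contributes a factor $1/\Lambda$ on the left, so

$$\frac Z\Lambda P_+(A)\le ZP_-(A)+\frac Z\Lambda\sum_J\delta_\Lambda(J).$$

This is (1). For fixed $A$, both sides of (1) are continuous in $(\rho_i)$. The inequality therefore holds for all $\rho_i\in[0,1]$.

### I.2 General symmetric features

We use the standard decomposition of a symmetric channel into binary symmetric channels (Richardson and Urbanke, 2008). Independently for each $i$, proceed as follows.

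1. Draw $\rho_i$ from the law of $|\theta_i|$ under $m_i$, and draw $\xi_i$ uniformly from $[0,1]$. These draws are independent of each other and of $V$.
2. Draw $\sigma_i\in\{-1,1\}$, equal to $V$ with probability $(1+\rho_i)/2$.
3. Use $\xi_i$ to sample $X_i$ from $m_i(\,\cdot\mid\theta_i=\rho_i\sigma_i)$.

By Assumption 2, for every bounded measurable $\varphi$,

$$\mathbb E[\varphi(\rho_i\sigma_i)\mid V=\pm1]=\mathbb E_{m_i}[(1\pm\theta_i)\varphi(\theta_i)].$$

So $\rho_i\sigma_i$ has the law of $\theta_i$ under $P_{\pm,i}$. The density of $P_{\pm,i}$ with respect to $m_i$ is a function of $\theta_i$, so these measures have the same conditional laws given $\theta_i$. The construction therefore produces $X\sim P_\pm$.

Condition on $(\rho,\xi)$. Each $X_i$ is now a function of $\sigma_i$, so $A$ is a $\mathcal J$-event in the binary features $\sigma$. Section I.1 applies, and the leak of $J$ is

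$$2^{-|J|}\sum_{\sigma_J}\Big(\prod_{i\in J}(1+\rho_i\sigma_i)-\Lambda\prod_{i\in J}(1-\rho_i\sigma_i)\Big)_+ .$$

By Assumption 2, its expectation over $\rho$ is

$$\mathbb E_{\otimes m_i}\Big(\prod_{i\in J}(1+\theta_i)-\Lambda\prod_{i\in J}(1-\theta_i)\Big)_+=\delta_\Lambda(J).$$

Averaging the conditional inequality proves Theorem 1. ∎

## II Proof of Theorem 2

**(i)** Pair each $X_i$ with an unused, conditionally independent feature $X_i'$, whose law is $P_{\mp,i}$ when $V=\pm1$. Swapping the coordinates exchanges the two laws of the pair, so the pairs satisfy Assumption 2. The event $A$ is a $\mathcal J$-event of the pairs and has the same probabilities as before.

Let $u,v$ be densities of $P_+^J,P_-^J$ with respect to a common measure. The leak of the paired features in $J$, at ratio $\Lambda^2$, is

$$1-\iint\min\{u(x)v(x'),\Lambda^2v(x)u(x')\}\le1-\int\min\{u,\Lambda v\}\int\min\{v,\Lambda u\}.$$

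The right-hand side equals $1-(1-\delta_\Lambda(J))(1-\bar\delta_\Lambda(J))$, which is at most $\delta_\Lambda(J)+\bar\delta_\Lambda(J)$. Apply Theorem 1 to the pairs.

**(ii)** We use the reduction to randomized response of Kairouz et al. (2015). By continuity of the bound, we may assume $w_i>0$. Put $p_i=e^{w_i}/(1+e^{w_i})$. The hypothesis makes

$$K_{\pm,i}=\frac{p_iP_{\pm,i}-(1-p_i)P_{\mp,i}}{2p_i-1}$$

probability measures, and $P_{\pm,i}=p_iK_{\pm,i}+(1-p_i)K_{\mp,i}$. We can thus generate $X_i$ by drawing one sample from each of $K_{+,i}$ and $K_{-,i}$ and letting a $p_i$-copy of $V$ choose between them.

Conditionally on the samples, $A$ is a $\mathcal J$-event in these copies. All their leaks vanish at $\Lambda=\exp(\max_J\sum_{i\in J}w_i)$. Apply Theorem 1 and average.

**(iii)** Fix $\lambda>1$ and an integer $k\ge1$. Put $u=k\ln2/\lambda$, and let $N$ be large. Take conditionally independent bits $U_1,\dots,U_k,Z_1,\dots,Z_N$ with

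$$P_+(U_i=1)=\frac\lambda N,\quad P_-(U_i=1)=\frac1N,\qquad P_+(Z_j=1)=\frac uN,\quad P_-(Z_j=1)=\frac{\lambda u}N .$$

As $N\to\infty$, the likelihood ratio of $U_i$ is $\lambda$ or $1+o(1)$, and that of $Z_j$ is $1/\lambda$ or $1+o(1)$. So there is $\Lambda_N\to\lambda^k$ at which both leaks vanish for every scope consisting of all the $U_i$ and at most $k$ of the $Z_j$.

Choose $k$ independent uniformly random linear forms $\ell_1,\dots,\ell_k$ on $\mathbb F_2^N$. Let $B$ be the event that they all vanish at $(Z_j)_j$. Averaging over the forms,

$$\mathbb E\,P_+(B)\ge(1-u/N)^N=(1-o(1))2^{-k/\lambda},\qquad \mathbb E\,P_-(B)\le e^{-\lambda u}+2^{-k}=2^{1-k}.$$

Fix forms for which $P_+(B)/P_-(B)$ is at least the ratio of these two expectations.

Expand $U_1\cdots U_k\prod_{j=1}^k(1+\ell_j)$ into monomials over $\mathbb F_2$. For each monomial, use a tree that is negative exactly when that monomial equals $1$. These trees have scopes of the kind just described, and their reversal set is $R=\{U_1=\dots=U_k=1\}\cap B$. Hence

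$$\frac{P_+(R)}{P_-(R)}\ge(1-o(1))\,\lambda^k\,2^{k(1-1/\lambda)-1}.$$

Take logarithms and divide by $\ln\Lambda_N$. Letting $N\to\infty$, then $k\to\infty$, then $\lambda\downarrow1$, the lower bound tends to $1+\ln2$. ∎

## III Proof of Theorem 3

The claimed inequality is affine in probabilities and leaks. By the continuity and conditioning arguments of Section I, it suffices to treat the binary features of Section I.1.

Work over $\mathbb F_2$ and let $y_t=\mathbf 1[h_t=1]$. Every map from $\mathbb F_2$ to itself is affine, so

$$y_t=(1+g_t)y_{t-1}+b_t,$$

where $g_t,b_t$ depend only on $x_{J_t}$, and $g_1=1$. Put $A=\{y_T=1\}$. We claim that only $Q=0$ in $\mathcal P_{\tau-r}$ satisfies both of the following conditions:

- $Q$ vanishes on $A\cap\mathrm{Lo}_\tau$ and on $\mathrm{Hi}_\tau\setminus A$.
- $g_sQ\in\mathcal P_\tau$ for all $s$, and $g_sb_tQ\in\mathcal P_\tau$ for all $s\le t$.

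Suppose $Q\ne0$ satisfies them. Since $g_1=1$, there is a largest $s$ with $Q'=g_sQ\ne0$. Wherever $Q'\ne0$, we have $g_s=1$ and $g_t=0$ for all $t>s$, so $y_T=b_s+\dots+b_T$ there. It follows that

$$y_TQ'=\sum_{t\ge s}g_sb_tQ\in\mathcal P_\tau .$$

This function vanishes on $\mathrm{Lo}_\tau$, so it is zero by Lemma A. Thus $Q'$ vanishes on $A$, and hence on all of $\mathrm{Hi}_\tau$. As $Q'\in\mathcal P_\tau$, Lemma A gives $Q'=0$, a contradiction.

Counting the linear conditions with Lemma B gives

$$|\mathrm{Lo}_{\tau-r}|=\dim\mathcal P_{\tau-r}\le|A\cap\mathrm{Lo}_\tau|+|\mathrm{Hi}_\tau\setminus A|+2\sum_{s\le t}c_{J_s\cup J_t}(\tau).$$

Integrate using Lemma D and divide by $Z$:

$$\frac1\Lambda\le P_-(A)+P_+(A^c)+\frac2\Lambda\sum_{s\le t}\delta_\Lambda(J_s\cup J_t).\qquad∎$$

## IV Proof of Corollaries 1, 2 and 3

**Corollary 1.** Condition on $C$. Then $h_{\rm u}$ is constant, and we may relabel the hidden bit so that $V=1$ means $Y\ne h_{\rm u}$. This preserves both assumptions. Let $\pi$ be the conditional probability that $V=1$.

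Suppose $0<\pi<1$, and put $\Lambda=(1-\pi)/\pi$. Reversing on an event $B$ changes the conditional accuracy by $\pi(P_+(B)-\Lambda P_-(B))$. The best gain available from $X_J$ is therefore $\pi\delta_\Lambda(J)$. By Theorem 1, the chain gains at most the sum of these quantities.

If $\pi\in\{0,1\}$, the best gain from each $J$ is $\pi$, and the chain gains at most $\pi$. Averaging over $C$ completes the proof. ∎

**Corollary 2.** The net fraction of error removed is $P_+(R)-\Lambda P_-(R)$. Leaks are monotone in $J$, so each scope has leak at most $q(\Lambda)$. Theorem 1 gives $1/8\le T^\star q(\Lambda)$.

For the upper bound, let $a=q(4\Lambda)>0$ and $T=\lceil1/(4a)\rceil$. Use $T$ disjoint scopes of size $k$. We may take each wrapper to reverse when its likelihood ratio exceeds $4\Lambda$; we justify this below. The $P_+$-probability that exactly one wrapper reverses is

$$Ta(1-a)^{T-1}\ge Ta\big(1-(T-1)a\big)>\tfrac34Ta .$$

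Each wrapper reverses with $P_-$-probability at most $a/(4\Lambda)$, so $\Lambda P_-(R)\le Ta/4$. The fraction removed is strictly greater than $Ta/2\ge1/8$.

For features with finitely many values, these wrappers are finite trees. In general, approximate each reversal event by a finite union of measurable rectangles under $P_++P_-$. Such a union is computed by a finite tree, and the strict inequality survives a sufficiently close approximation. ∎

**Corollary 3.** For (i), the set $\{F\ne0\}$ is a $\mathcal J$-event for the family of sets of size at most $d$. Apply Theorem 2(ii). The equality case follows by direct evaluation.

For (ii), write $n=2m+1$ and let $A$ be the set where the parity equals $1$. Apply Lemma C with all $w_i=1$, $\tau=m$ and $r=\lceil\sqrt{2k\ln(Tn)}\,\rceil$. The two classes of majority are $\mathrm{Lo}_m$ and $\mathrm{Hi}_m$.

The set $\mathrm{Hi}_m\setminus\mathrm{Hi}_{m-r}$ consists of at most $r$ Hamming layers, each of uniform measure at most $1/\sqrt n$. Every $I$ counted by $c_J(m)$ satisfies $|J\setminus I|-|J\cap I|>r$. By Hoeffding's inequality, $2^{-n}c_J(m)\le e^{-r^2/(2k)}\le1/(Tn)$. Therefore

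$$D(A):=2^{-n}\big(|A\cap\mathrm{Hi}_m|-|A\cap\mathrm{Lo}_m|\big)\le\frac{r+1}{\sqrt n}.$$

The complement of $A$ is a parity of the same kind, and $D(A^c)=-D(A)$. The correlation with majority equals $2|D(A)|$, which gives the bound. ∎
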